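# NEAR-OPTIMAL FALSE SELECTION EXPONENTS AT EVERY DISTRIBUTION UNDER A CHEBYSHEV-TYPE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how small the probability of selecting the wrong system can be made when nothing is known about the tails of the simulation output. Procedures are required to satisfy a Chebyshev-type worst-case bound, indexed by a resolution $a$. For a static allocation of a budget $n$, we show that one selection rule has nearly the best error exponent in this class at every collection of distributions, light-tailed or heavy-tailed. The rule clips a trimmed mean to a confidence interval. Its exponent is given by the Glynn–Juneja formula with a studentized rate function. The bounds hold at finite budgets, up to a factor $1\pm\varepsilon$ and an additive term of order $na^2$, provided that $a$ is small and each system receives a large multiple of $1/a^2$ samples. To the same accuracy we find the best exponent of sequential procedures, attained by a procedure tailored to the distributions, and prove a corresponding optimality theorem for estimating a mean.

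## 1 INTRODUCTION

Consider $k$ systems whose simulated costs have unknown distributions $F^{(1)},\dots,F^{(k)}$, and let system 1 have the smallest mean. A *procedure* draws at most $n$ independent samples and then names a system, possibly using auxiliary randomness. It is *static*, with allocation $\alpha$, if system $i$ receives $\alpha_i n$ samples. It is *sequential* if each sampling decision may depend on earlier results. False selection, $FS$, is the event that system 1 is not named, and we call $-\log\mathbb P\{FS\}$ the *exponent*. As in Broadie, Han, and Zeevi (2007), an exact tie is not a false selection, so a procedure may name several tied systems.

When systems are compared by sample means, the exponent grows like $n$ for light tails (Glynn and Juneja 2004) and like $\log n$ for regularly varying tails (Broadie et al. 2007). The latter paper asks what performance is achievable with heavy tails, and by which procedures. A full answer must optimize over the selection rule as well as the allocation. That requires a constraint, because always naming system 1 is perfect on the given instance.

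We use a constraint that sample means already satisfy. By Chebyshev's inequality, with $N$ samples per system they prefer system $i$ to a better system $j$ with probability at most

$$a^2\left(\frac{\sigma_i+\sigma_j}{\mu_i-\mu_j}\right)^2,\qquad a=N^{-1/2},$$

where $\mu_i$ and $\sigma_i$ are the means and standard deviations. We allow a larger $a$, which we call the *resolution*. We also ask that the bound survive making system $i$ stochastically worse or system $j$ stochastically better.

Our main result is that, for a given static allocation, this class has a nearly best member that does not depend on the distributions. It competes even with rules designed with full knowledge of them. No moment, tail or regularity assumption is made. We also determine the best sequential exponent and prove a similar theorem for mean estimation.

All three results need $a$ to be small and the sample sizes to be large relative to $1/a^2$. They are accurate up to a factor $1\pm\varepsilon$ and an additive term of order $na^2$. For every fixed instance with finite means and a unique best system, the additive term becomes negligible as $a\to0$.

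## 2 REVIEW OF RELATED RESULTS

### 2.1 SELECTION BY SAMPLE MEANS

For light tails, Glynn and Juneja (2004) show that the exponent is asymptotic to $nG(\alpha)$, where

$$G(\alpha)=\min_{i\ge2}\inf_x\{\alpha_1I_1(x)+\alpha_iI_i(x)\}\tag{1}$$

and $I_i$ is the Cramér rate function of $F^{(i)}$. For regularly varying tails with indices $-\nu_i$, Broadie et al. (2007) obtain the exponent $\min_i(\nu_i-1)\log n$ for every positive allocation. Blanchet, Liu, and Zwart (2008) sharpen this estimate and derive allocations from it.

### 2.2 ROBUST SELECTION AND ESTIMATION

Known moment bounds restore exponential decay (Glynn and Juneja 2018). Without them, Kagrecha, Nair, and Jagannathan (2022) show that a consistent procedure cannot have exponential decay at regularly varying instances, although exponents of order $n^{1-q}$ are attainable for each $q\in(0,1)$. Consistency alone therefore does not single out a rate.

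For mean estimation, Catoni (2012), Devroye et al. (2016), Lee and Valiant (2021), and van Parys and Zwart (2026) study the worst case over a moment class. Dang et al. (2023) go beyond the worst case and prove optimality over a neighborhood of each distribution, up to constant factors. Van Parys and Zwart (2025) prove an asymptotic one-sided optimality result for nonnegative variables. To our knowledge, no earlier result gives one estimator whose exponents in both tails are near-optimal at each distribution, uniformly at finite sample sizes.

Several of our tools are known:

- The change of measure goes back to Bahadur (1960), and we use the sequential form of Kaufmann, Cappé, and Garivier (2016).
- The functional $L_a$ below is a higher-moment risk measure (Krokhmal 2007). It is also the $\chi^2$-robust mean (Duchi and Namkoong 2019) and is related to the monotone Sharpe ratio (Zhitlukhin 2019).
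- Our rate function is a monotone relative of the self-normalized rate function of Shao (1997).
- Clipping one estimator to an interval around another is the limited translation idea of Efron and Morris (1971). For trimmed means, see Lugosi and Mendelson (2021).

## 3 SELECTING THE BEST SYSTEM WITH ARBITRARY TAILS

Write $\mu(W)$ and $\sigma(W)$ for the mean and standard deviation of a law $W$, and $\preceq$ for stochastic order.

**Definition 1.** *A procedure has **resolution** $a$ if the following holds for all system laws $Q^{(1)},\dots,Q^{(k)}$ and all $i\ne j$. Whenever $W\preceq Q^{(i)}$ and $W'\succeq Q^{(j)}$ have finite variances and $\mu(W)>\mu(W')$,*

$$\mathbb P_Q\{i\text{ is named}\}\le a^2\left(\frac{\sigma(W)+\sigma(W')}{\mu(W)-\mu(W')}\right)^2.\tag{2}$$

For a static rule that compares monotone statistics of the samples, it suffices to check (2) with $W=Q^{(i)}$ and $W'=Q^{(j)}$.

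For a law $Q$ on $\mathbb R$, define

$$L_a(Q)=\sup_t\Big\{t-\sqrt{(1+a^2)\,\mathbb E_Q(t-X)_+^2}\Big\},\qquad
U_a(Q)=\inf_t\Big\{t+\sqrt{(1+a^2)\,\mathbb E_Q(X-t)_+^2}\Big\}.$$

By (F1) in the Appendix, $L_a(Q)$ is the supremum of $\mu(W)-a\sigma(W)$ over $W\preceq Q$, and $U_a$ is its mirror image. Let $D$ denote relative entropy. The *studentized rate functions* of a law $F$ are

$$I^+(x)=\inf\{D(Q\|F):L_a(Q)>x\},\qquad I^-(x)=\inf\{D(Q\|F):U_a(Q)<x\},$$

with $\inf\emptyset=\infty$. Write $I_i^\pm$ for those of $F^{(i)}$, and set

$$G_a(\alpha)=\min_{i\ge2}\inf_x\{\alpha_1I_1^+(x)+\alpha_iI_i^-(x)\},\qquad
\Gamma_a=\min_{i\ge2}\inf_x\max\{I_1^+(x),I_i^-(x)\}.$$

These quantities appear only in the analysis. The following rule does not compute or estimate them.

**The Clipped Trimmed Mean (CTM) Rule**

**Step 0.** Fix $a$ and a constant $\kappa$. Carry out Steps 1–3 for each system, where $N$ is its sample size and $\hat F_N$ its empirical law.

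**Step 1.** Remove the $r=\lceil\kappa Na^2\rceil$ largest and the $r$ smallest observations. Let $R$ be the average of the rest.

**Step 2.** With $a_0=a-N^{-1/2}$, compute the interval $[L_{a_0}(\hat F_N),U_{a_0}(\hat F_N)]$. Each endpoint is a one-dimensional convex problem.

**Step 3.** Let $T$ be the point of this interval closest to $R$.

**Step 4.** Name the system with the smallest $T$.

Since $T$ is translation equivariant, ties have probability zero when the distributions have densities.

### 3.1 MAIN THEORETICAL RESULTS

For each $\varepsilon\in(0,1)$ there are constants $\kappa$ and $C$, depending only on $\varepsilon$, for which Theorems 1–3 hold.

**Theorem 1.** *Let $F^{(1)},\dots,F^{(k)}$ be arbitrary. Suppose that $a\le1/C$ and $\alpha_ina^2\ge C$ for all $i$.*

*(a) The CTM rule with allocation $\alpha$ has resolution $a$ and satisfies*

$$-\log\mathbb P\{FS\}\ge(1-\varepsilon)\,nG_a(\alpha)-Cna^2.$$

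*(b) Every static procedure with allocation $\alpha$ and resolution $a$ satisfies*

$$-\log\mathbb P\{FS\}\le(1+\varepsilon)\,nG_a(\alpha)+Cna^2.$$

*Proof.* See Appendix. □

Thus formula (1), once studentized, describes the best achievable exponent for all distributions and at finite budgets. The procedure in (b) may be designed for the particular distributions, while CTM knows nothing about them.

The theorem also treats the choice of allocation. When $na^2$ is a large enough multiple of $k$, giving each system $\lceil C/a^2\rceil$ extra samples changes the budget by a factor of at most $1+\varepsilon$. Maximizing the concave function $G_a$ therefore optimizes the allocation and the rule jointly, to the same order of accuracy. As in the light-tailed theory, the maximizing allocation depends on the distributions.

**Theorem 2.** *Let $F^{(1)},\dots,F^{(k)}$ be arbitrary. Suppose that $a\le1/C$ and $na^2\ge Ck$. Every sequential procedure with resolution $a$ satisfies*

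$$-\log\mathbb P\{FS\}\le(1+\varepsilon)\,n\Gamma_a+Cna^2.$$

*Some sequential procedure with resolution $a$, chosen with knowledge of the distributions, satisfies*

$$-\log\mathbb P\{FS\}\ge(1-\varepsilon)\,n\Gamma_a-Cna^2.$$

*Proof.* See Appendix. □

We do not claim that one procedure attains $\Gamma_a$ everywhere. Goldberger (2026) shows that, in general, one algorithm cannot match even the best static allocation at all instances. However, $\Gamma_a\le k\,G_a(1/k,\dots,1/k)$. So, up to the stated errors, equal allocation with CTM attains at least $1/k$ of the exponent of every procedure with resolution $a$.

### 3.2 ESTIMATING A MEAN

Call an estimator based on $n$ samples *$a$-accurate* if its root mean squared error is at most $a\sigma(Q)$ under every finite-variance law $Q$. Equivalently, its mean squared error never exceeds $na^2$ times that of the sample mean. Call it *monotone* if it is nondecreasing in each observation.

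**Theorem 3.** *Let $F$ be arbitrary, $a\le1/C$ and $na^2\ge C$.*

*(a) The CTM estimator $T$ is monotone and $a$-accurate, and for every $x$,*

$$-\log\mathbb P\{T>x\}\ge(1-\varepsilon)\,nI^+(x)-Cna^2.$$

*(b) Every monotone $a$-accurate estimator $T'$ satisfies, for every $x$,*

$$-\log\mathbb P\{T'>x\}\le(1+\varepsilon)\,nI^+(x)+Cna^2.$$

*(c) Let $F$ have mean $\mu$ and variance $\sigma^2\in(0,\infty)$, and let $\Delta\ge a\sigma$. Every $a$-accurate estimator $T'$, monotone or not, satisfies*

$$-\log\mathbb P\{T'>\mu+(1-\varepsilon)\Delta\}\le(1+\varepsilon)\,nI^+(\mu+\Delta)+Cna^2.$$

*The mirror statements hold for lower deviations, with the same $T$.*

*Proof.* See Appendix. □

No estimator can satisfy (a) with an additive term of smaller order than $na^2$. To see this, let $F$ be uniform on $\{-1,1\}$. A law $Q$ on these points has $L_a(Q)=\max\{-1,\mu(Q)-a\sigma(Q)\}$, so $L_a(Q)>-a/4$ forces $\mu(Q)>a/2$. Pinsker's inequality gives $I^+(-a/4)\ge a^2/8$, and by symmetry $I^-(a/4)\ge a^2/8$. Yet for any estimator, one of the events $\{T>-a/4\}$ and $\{T<a/4\}$ has probability at least $1/2$.

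## 4 CONSEQUENCES FOR LIGHT AND HEAVY TAILS

### 4.1 LIGHT TAILS

Since $L_a(Q)\le\mu(Q)\le U_a(Q)$, the functions $I^\pm$ dominate the one-sided Cramér functions. Hence $G_a(\alpha)\ge G(\alpha)$. When $a\to0$ and $na^2\to\infty$, CTM therefore retains the exponent (1) up to the factor $1-\varepsilon$.

### 4.2 HEAVY TAILS

**Proposition 1.** *Suppose that the means are finite, that $\mu_1<\mu_i$ for $i\ge2$, and that $\alpha$ is strictly positive. Then $G_a(\alpha)/a^2\to\infty$ as $a\to0$.*

*Suppose also that the right tail of $F^{(1)}$ and the left tails of $F^{(2)},\dots,F^{(k)}$ are regularly varying with indices $-\nu_i<-1$. Then*

$$G_a(\alpha)\sim a^2\log(a^{-2})\min_i\alpha_i(\nu_i-1),\qquad \Gamma_a\sim a^2\log(a^{-2})\min_i(\nu_i-1).$$

*Proof.* See Appendix. □

Let $a\to0$ with $na^2\to\infty$. By the first assertion, at every such instance the best exponent is asymptotic to $nG_a(\alpha)$ for allocation $\alpha$, and to $n\Gamma_a$ for sequential sampling.

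By the second assertion, the allocation does affect the exponent under regular variation once the selection rule is optimized. The best allocation is $\alpha_i\propto1/(\nu_i-1)$. It involves every tail index and none of the means.

**Example: The $t$-distribution.** Broadie et al. (2007) consider five systems with $3,4,5,6,7$ degrees of freedom. Table 1 gives the best exponents for this instance.

Table 1: Best exponent at resolution $a$, in units of $na^2\log(a^{-2})$.

| Sampling | Coefficient |
|---|---|
| Equal allocation | $2/5$ |
| Best static allocation, $(30,20,15,12,10)/87$ | $20/29$ |
| Sequential | $2$ |

The first and last coefficients differ by the factor $k=5$, so the comparison after Theorem 2 cannot be improved.

## 5 CONCLUSIONS

Under the guarantee (2), and within the range and accuracy of Theorem 1, light and heavy tails are governed by one formula and served by one selection rule. Knowing the distributions can help in allocating samples, but it gives almost no advantage in the exponent once the samples of a static allocation are in hand.

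Our constants are large, and we have not tested the rule numerically. Practical choices of $\kappa$ remain to be found, as does the best sequential performance available without knowledge of the distributions.

## A APPENDIX

Fix a small $\eta>0$ and put $\kappa=4/\eta^2$. The letter $c$ denotes absolute constants and $C$ denotes constants depending only on $\eta$. Both may change from line to line. Throughout, $a\le1/C$ and $Na^2\ge C$. The theorems follow by choosing $\eta$ with $c\eta\le\varepsilon$.

By symmetry we treat only upper deviations. Fix $F$ and $x$, and write

$$Y=X-x,\quad D(Q)=D(Q\|F),\quad \beta=\frac{a^2}{1+a^2},\quad \psi_0(u)=2u-u^2,\quad \psi(u)=\psi_0(\min(u,1)).$$

The function $\psi$ is concave and nondecreasing, and $\psi_0(u)\le\psi(u)\le\min(1,2u)$. For $b>0$ put

$$\Psi(Q)=\sup_{\lambda>0}\mathbb E_Q\psi(\lambda Y),\qquad K(b)=\inf\{D(Q):\Psi(Q)>b\}.$$

We use five facts.

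**(F1)** $L_a$ is nondecreasing in stochastic order, and $\mu(Q)-a\sigma(Q)\le L_a(Q)\le\mu(Q)$. For the lower bound take $t=\mu(Q)+\sigma(Q)/a$. The upper bound follows from Jensen's inequality. If $L_a(Q)>x$, then for some $t$ the law $W\preceq Q$ of $\min(X,t)$ satisfies $\mu(W)-a\sigma(W)>x$. This holds because $\mathbb EZ+a\,\mathrm{sd}(Z)\le\sqrt{(1+a^2)\mathbb EZ^2}$ for $Z=(t-X)_+$.

**(F2)** $L_a(Q)>x$ if and only if $\Psi(Q)>\beta$, by the substitution $\lambda=1/(t-x)$. Hence $I^+(x)=K(\beta)$.

**(F3)** If $V\le\lambda Y$ for some $\lambda>0$, and $\mathbb E_QV>0$, then $\Psi(Q)\ge(\mathbb E_QV)^2/\mathbb E_QV^2$. Indeed, $\psi(s\lambda Y)\ge\psi_0(sV)$ for all $s>0$.

**(F4)** If $\Psi(Q)>b$, there is $\lambda>0$ such that $V=\min(\lambda Y,1)$ satisfies

$$\mathbb E_Q(2V-V^2)=b,\qquad \mathbb E_QV^2\le b,\qquad \mathbb E_QV\ge b/2.$$

Take the least $\lambda$ at which the continuous function $\mathbb E_Q\psi(\lambda Y)$ equals $b$. Then $2s\mathbb E_QV-s^2\mathbb E_QV^2<b$ for $0<s<1$, with equality at $s=1$. Hence $\mathbb E_QV\ge\mathbb E_QV^2$, and the claims follow.

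**(F5)** (Csiszár 1984.) Let $A$ be a permutation-invariant event of positive probability for $N$ independent samples from $F$. Let $Q$ be the law of one sample given $A$. Then $ND(Q)\le-\log\mathbb P(A)$.

Finally, let $\varphi(q)=q\log q-q+1$, so that $D(Q)=\int\varphi(dQ/dF)\,dF$. Elementary calculus gives

$$\varphi(q)\le(q-1)^2,\qquad q\log^2q\le(2+\log_+q)\varphi(q),\qquad \varphi(q)\ge\frac{(q-1)^2}{2q}\ \ (q\ge1).\tag{3}$$

If a measure $\nu$ has total mass $Z>0$, then

$$\int\varphi(d\nu/dF)\,dF=Z\,D(\nu/Z)+\varphi(Z)\ge Z\,D(\nu/Z).\tag{4}$$

### A.1 Reweighting

**Lemma 1.** *Let $0<\zeta\le1/2$, $0\le w\le1+\zeta$ and $\chi=\mathbb E_Q(w-1)^2\le\zeta^2$. Then $Q_w=wQ/\mathbb E_Qw$ satisfies*

$$D(Q_w)\le(1+6\zeta)D(Q)+2\chi/\zeta.$$

*Proof.* Let $q=dQ/dF$. We have the identity

$$\varphi(wq)=w\varphi(q)+q\varphi(w)+(w-1)(q-1).$$

If $w,q\ge1$, then by (3) the last term is at most $\zeta\varphi(q)+q(w-1)^2/(2\zeta)$. If $w,q\le1$, it equals $(1-w)\varphi(q)+(1-w)q|\log q|$, which by (3) is at most $(1-w+\zeta)\varphi(q)+q(w-1)^2/(2\zeta)$. Otherwise it is nonpositive. In all cases,

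$$\varphi(wq)\le(1+2\zeta)\varphi(q)+q(w-1)^2/\zeta.$$

Integrate and apply (4) with $Z\ge1-\sqrt\chi\ge1-\zeta$. □

**Lemma 2.** *If $b\le2^{-10}$ and $0<\theta\le1/32$, then $K((1+\theta)b)\le(1+96\theta)K(b)+b$.*

*Proof.* Let $\Psi(Q)>b$ and take $V$ from (F4). If $\mathbb E_QV^2<b/8$, then (F3) gives $\Psi(Q)>2b$, and $Q$ itself is feasible.

Otherwise put $\zeta=16\theta$, $h=\max(V,-1)$ and $w=1+\zeta h$. Then $h\psi(V)\ge V^2\ge h^2$. Hence $\chi\le\zeta^2b$ and

$$\Psi(Q_w)\ge\frac{b+\zeta b/8}{1+\zeta\sqrt b}>(1+\theta)b.$$

Apply Lemma 1. □

### A.2 The Two Components of CTM

The first bound must handle the supremum over $\lambda$ without any factor that depends on $N$ or $F$. We let a random subsample choose $\lambda$.

**Lemma 3.** *If $b\le1$ and $Nb\ge C$, then*

$$\mathbb P\{\Psi(\hat F_N)>b\}\le C\exp\{-(1-3\eta)N\,K((1-4\eta)b)\}.$$

*Proof.* **Step 1.** Put $m=Nb$ and $\delta=\eta^4/144$. Independently of each other and of the data, label the indices *discard*, *pilot* or *main*, with probabilities $\eta$, $\eta$ and $1-2\eta$. For an index set $A$, let $S_A(\lambda)=\sum_{j\in A}\psi(\lambda Y_j)$. This function is concave in $\lambda$.

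Let $\hat\lambda$ be the least positive solution of $S_{\rm pilot}(\lambda)=\eta(1-\eta)m$. Let $E$ be the event that $\hat\lambda$ exists, at least $(1-3\eta)N$ indices are main, and $S_{\rm main}(\hat\lambda)>(1-4\eta)m$. Given the labels and the pilot values, $\hat\lambda$ is constant. Applying (F5) to the main values gives

$$\mathbb P(E)\le\exp\{-(1-3\eta)N\,K((1-4\eta)b)\}.$$

It remains to show that $\mathbb P(E\mid\text{data})\ge1/C$ whenever $\Psi(\hat F_N)>b$.

**Step 2.** Fix such data. By (F4) there is $\lambda_*$ such that $v_j=\min(\lambda_*Y_j,1)$ satisfy $\sum\psi(v_j)=m$ and $\sum v_j^2\le m$. Call $j$ *bad* if $v_j<-\sqrt{\delta m}$, and *good* otherwise. At most $1/\delta$ indices are bad.

Since $S_{\rm good}(\lambda_*)\ge m$, we can choose $\lambda_0<\lambda_1\le\lambda_*$ with

$$S_{\rm good}(\lambda_0)=(1-2\eta)m,\qquad S_{\rm good}(\lambda_1)=m.$$

As $\delta m\ge1$, for $0\le\lambda\le\lambda_*$ we have

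$$\sum_{\rm good}\psi(\lambda Y_j)^2\le\sum_{\rm good}v_j^2(2+|v_j|)^2\le9\delta m^2.$$

**Step 3.** Consider the sums over good pilot indices and over good main indices, each at $\lambda_0$ and at $\lambda_1$. By Chebyshev's inequality, each of these four sums differs from its expectation by less than $\eta^2m$, except with probability $1/16$. At least $(1-3\eta)N$ good indices are main, except with probability $1/4$. Independently, all bad indices are discarded with probability at least $\eta^{1/\delta}$. All these events therefore occur together with probability at least $\eta^{1/\delta}/2$.

When they do, $S_{\rm pilot}(\lambda_0)<\eta(1-\eta)m<S_{\rm pilot}(\lambda_1)$. By concavity, $\hat\lambda\in(\lambda_0,\lambda_1)$. Also $S_{\rm main}>(1-4\eta)m$ at both endpoints, and hence at $\hat\lambda$. So $E$ occurs. □

**Lemma 4.** *The trimmed mean satisfies $\mathbb P\{R>x\}\le\exp\{-(1-c\eta)NK(\beta)+CNa^2\}$.*

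*Proof.* **Step 1.** Put $\rho=r/N$, so that $4\beta/\eta^2\le\rho\le Ca^2$. Write $Y_j=f(\xi_j)$, with $f$ nonincreasing and $\xi_j$ independent and uniform on $(0,1)$. Condition on the $r$th smallest value $\xi_{(r)}=u$. The $N-r$ larger points, in random order, are independent and uniform on $(u,1)$. The event $R>x$ says that their $f$-values have positive sum after the $r$ largest points are removed. Let $\pi(u)$ be its conditional probability, and suppose that $\pi(u)>0$. Then $\tau=f(u)>0$.

Let $Q_u$ be the law of one of the $N-r$ points given this event, and put $Q=\rho\,\mathrm{Unif}(0,u)+(1-\rho)Q_u$. Let $H(u)$ be $N$ times the relative entropy of $\mathrm{Bernoulli}(\rho)$ with respect to $\mathrm{Bernoulli}(u)$. By (F5) and the chain rule,

$$N\,D(Q\|\mathrm{Unif}(0,1))\le H(u)-\log\pi(u).\tag{5}$$

For $s>u$, let $w_0(s)$ be the probability that a point is retained, given the event and given that the point equals $s$. Put $w_0=1$ on $(0,u]$ and $\nu=w_0Q$. By exchangeability,

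$$\mathbb E_Q(1-w_0)=\rho,\qquad \int\min(f,\tau)\,d\nu>0.$$

**Step 2.** Choose $\lambda\in(0,1/\tau]$ such that $V=\lambda\min(f,\tau)$ satisfies $\int\min(V^2,1)\,d\nu=\rho$. This is possible by continuity, because $(0,u)$ alone contributes $\rho$ at $\lambda=1/\tau$. Put $h=(1+\eta V)\mathbf 1\{V\ge-1\}$ and $w=w_0h$. Since $V\le1$, we have $hV\ge V+\eta\min(V^2,1)$. Therefore

$$\mathbb E_Q[wV]\ge\eta\rho,\qquad \mathbb E_Q[wV^2]\le(1+\eta)\rho,\qquad \mathbb E_Qw\le1+\eta.$$

By (F3), the law of $x+f$ under $Q_w$ has $\Psi\ge\eta^2\rho/(1+\eta)^2>\beta$. By convexity, $(w-1)^2\le w_0(h-1)^2+1-w_0$, so $\chi\le2\rho$. Apply Lemma 1 on $(0,1)$, then (5), and recall that taking images cannot increase relative entropy. This gives

$$H(u)-\log\pi(u)\ge J:=\frac{N(K(\beta)-4\rho/\eta)}{1+6\eta}.$$

**Step 3.** Thus $\pi(u)\le\min\{1,e^{H(u)-J}\}\le e^{(1-\eta)(H(u)-J)}$ for all $u$. The two binomial Chernoff bounds give $\mathbb P\{H(\xi_{(r)})>s\}\le2e^{-s}$. Hence

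$$\mathbb P\{R>x\}=\mathbb E\,\pi(\xi_{(r)})\le(2/\eta)e^{-(1-\eta)J}.\qquad\square$$

Now let $a_0\ge(1-\eta)a$. By (F2), $L_{a_0}(\hat F_N)>x$ implies $\Psi(\hat F_N)>(1-2\eta)\beta$. Lemmas 2 and 3 give

$$\mathbb P\{L_{a_0}(\hat F_N)>x\}\le\exp\{-N[(1-c\eta)I^+(x)-Ca^2]\}.\tag{6}$$

### A.3 Proof of Theorems 1(a) and 3(a)

**Step 1.** The estimator $T$ is the median of three monotone statistics, so it is monotone. By (F1), it lies within $a_0\sigma(\hat F_N)$ of the sample mean. Its root mean squared error under $Q$ is therefore at most $(a_0+N^{-1/2})\sigma(Q)=a\sigma(Q)$. Since $T\le\max\{R,L_{a_0}(\hat F_N)\}$, Lemma 4 and (6) prove Theorem 3(a).

**Step 2.** Write $T_i$ for the estimator of system $i$. To verify (2), couple the samples of system $i$ with smaller samples from $W$, and those of system $j$ with larger samples from $W'$. Let $T_W$ and $T_{W'}$ be the resulting estimators. If $i$ is named, then $T_W\le T_i\le T_j\le T_{W'}$, and so

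$$\mu(W)-\mu(W')\le|T_W-\mu(W)|+|T_{W'}-\mu(W')|.$$

The right side has $L^2$ norm at most $a(\sigma(W)+\sigma(W'))$. Markov's inequality gives (2).

**Step 3.** Fix $i\ge2$. By Theorem 3(a) and its mirror statement,

$$p:=\sup_x\mathbb P\{T_1>x\}\,\mathbb P\{T_i<x\}\le\exp\{-(1-c\eta)nG_a(\alpha)+Cna^2\}.$$

Represent $T_1$ as a nonincreasing function of a uniform variable $\xi$, and $T_i$ as a nondecreasing function of an independent uniform variable $\xi'$. If $T_1>x>T_i$ for some $x$, then $\xi\xi'\le p$. Hence

$$\mathbb P\{T_1>T_i\}\le p(1+\log(1/p))\le p^{1-\eta}/\eta.$$

Sum over $i$ and use $\log k\le na^2$. □

### A.4 Proof of Theorems 1(b) and 3(b), and of the First Part of Theorem 2

**Lemma 5.** *Let $g\le1$ be a function with $\mathbb E_Qg>(1+2\eta)\beta$, and let $d=(1+6\eta)D(Q)+2\beta$ be finite. Conditioning $Q$ on a suitable set gives a law $Q'$ with*

$$\mathbb E_{Q'}g>(1+\eta)\beta,\qquad D(Q')\le d,\qquad \mathbb E_{Q'}\log^2(dQ'/dF)\le d^2/(\eta\beta).$$

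*Proof.* Let $q=dQ/dF$ and $M=2+D(Q)/(\eta\beta)$. On $\{\log q>M\}$ we have $\varphi(q)\ge(M-1)q$, so this set has $Q$-probability at most $\eta\beta$. Condition on its complement. The first claim follows from $g\le1$, and the second from Lemma 1. Since $\log(dQ'/dF)\le M+1$, (3) bounds the second moment by $(M+3)d\le d^2/(\eta\beta)$. □

**Step 1.** Fix $i\ge2$ and $x$ with $I_1^+(x)$ and $I_i^-(x)$ finite. If there are none, there is nothing to prove. Lemmas 2 and 5 provide a law $Q^{(1)}$ with $\Psi(Q^{(1)})>(1+\eta)\beta$ that satisfies the last two bounds of Lemma 5 with

$$d_1\le(1+c\eta)I_1^+(x)+Ca^2.$$

By (F1) and (F2), some $W\preceq Q^{(1)}$ has $\mu(W)-a\sqrt{1+\eta}\,\sigma(W)>x$. The mirror construction for system $i$ gives $Q^{(i)}$, $d_i$ and $W'\succeq Q^{(i)}$ with $\mu(W')+a\sqrt{1+\eta}\,\sigma(W')<x$. Leave the other systems unchanged. By (2),

$$\mathbb P_Q\{1\text{ is not named}\}\ge1-\frac1{1+\eta}\ge\eta/2.$$

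**Step 2.** Let $\Lambda$ be the log-likelihood ratio of the observed samples under $Q$ against $F$. For a static procedure put $J=n(\alpha_1d_1+\alpha_id_i)$ and $N=n\min(\alpha_1,\alpha_i)$. For a sequential procedure put $J=n\max(d_1,d_i)$ and $N=n$.

In both cases, the conditional means of the increments of $\Lambda$ under $Q$ sum to at most $J$. The remaining martingale has variance at most $J^2/(\eta\beta N)$. Hence

$$\mathbb P_Q\{\Lambda>(1+\eta)J\}\le\frac1{\eta^3\beta N}\le\eta/4.$$

It follows that

$$\mathbb P_F\{FS\}\ge\mathbb E_Q[e^{-\Lambda};\,1\text{ is not named}]\ge(\eta/4)e^{-(1+\eta)J}.$$

Optimizing over $i$ and $x$ proves Theorem 1(b) and the first part of Theorem 2.

**Step 3.** For Theorem 3(b), use only the construction for system 1. Monotonicity and Markov's inequality give

$$\mathbb P_Q\{T'\le x\}\le\mathbb P_W\{T'\le x\}\le1/(1+\eta).$$

Now repeat Step 2 with $J=nd_1$ and $N=n$. □

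### A.5 Proof of the Second Part of Theorem 2

**Step 1.** There is an $x$ with $I_1^+(x)\ge\Gamma_a$ and $I_i^-(x)\ge\Gamma_a$ for all $i\ge2$. This is clear if $\Gamma_a=0$, so suppose that $\Gamma_a>0$.

The function $I_1^+$ is nondecreasing and right-continuous. It tends to zero at $-\infty$, as one sees by conditioning $F^{(1)}$ on $X\ge x+1$. Likewise $\min_{i\ge2}I_i^-$ is nonincreasing, left-continuous, and tends to zero at $+\infty$. At each point one of the two functions is at least $\Gamma_a$. So the least $x$ with $I_1^+(x)\ge\Gamma_a$ exists and has the required property.

**Step 2.** Put $a_0=(1-\eta)a$. Sample in batches of size $n_0=\lceil C/a^2\rceil$, large enough that (6) applies and $s:=n_0^{-1/2}\le\eta a/2$. System 1 is *cleared* at the first batch after which its empirical law has $L_{a_0}\le x$. System $i\ge2$ is cleared at the first batch after which $U_{a_0}\ge x$.

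Take one batch from every system, then sample each system in turn until it is cleared. If all are cleared within $B=\lfloor n/n_0\rfloor$ batches in total, name system 1. Otherwise name the system with the smallest first-batch average.

**Step 3.** We verify (2). The comparison of first-batch averages has resolution $s$, which settles the case $i\ne1$.

Let $i=1$, and let $\omega$ be the ratio in parentheses in (2). Then either $\mu(W)>x$ and $\sigma(W)\le\omega(\mu(W)-x)$, or the mirror statement holds for $W'$. The two cases are alike, so take the first. Couple the samples of system 1 with smaller samples from $W$. Let $A_N$ and $V_N$ be the averages of their first $N$ deviations and squared deviations from $\mu(W)$. By (F1), clearing system 1 after $N$ samples implies

$$(\mu(W)-x)^2\le(|A_N|+a_0\sqrt{V_N})^2\le(s+a_0)(A_N^2/s+a_0V_N).$$

The right side is a nonnegative reverse submartingale, with mean $(s+a_0)^2\sigma(W)^2$ at $N=n_0$. By Doob's inequality, system 1 is ever cleared with probability at most $(s+a_0)^2\omega^2$. So it is named with probability at most $((s+a_0)^2+s^2)\omega^2\le a^2\omega^2$.

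**Step 4.** Under $F$, let $t_i$ be the number of batches needed to clear system $i$. These variables are independent. By (6),

$$\mathbb P\{t_i>l\}\le e^{-ln_0\gamma}\quad(l=0,1,\dots),\qquad \gamma=(1-c\eta)\Gamma_a-Ca^2.$$

We may assume that $\gamma>0$. False selection requires $\sum t_i>B$. In that case $t_i>l_i$ for all $i$, for some nonnegative integers $l_i$ with sum $B+1-k$. There are at most $2^B$ such vectors, so

$$\mathbb P\{FS\}\le2^Be^{-(n-kn_0)\gamma}.$$

Finally, $B\le na^2$, and $kn_0\le\eta n$ when $na^2\ge Ck$. □

### A.6 Proof of Theorem 3(c)

**Lemma 6.** *Let $x=\mu+\Delta$ as in Theorem 3(c), and let $\beta\le b\le2\beta$. If $\Psi(Q)>b$ and $D(Q)<\infty$, there is a finite-variance law $Q'$ with*

$$D(Q')\le(1+c\eta)D(Q)+Cb,\qquad \sup_{\lambda>0}\mathbb E_{Q'}\psi_0(\lambda(Y+\eta\Delta))>(1-2\eta)b.$$

*Proof.* If $Z$ has mean $m>0$ and variance $v$, then

$$\sup_{\lambda>0}\mathbb E\psi_0(\lambda Z)=m^2/(m^2+v).\tag{7}$$

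This is nondecreasing in $m$, so it also suffices to prove the bound with $Y$ in place of $Y+\eta\Delta$.

Rescale so that $\lambda=1$ in (F4). Put $t_l=(1+\eta)^l$ for integer $l$, and let $\theta$ be the largest $t_l$ not exceeding $\eta^2/4$. Let $S=\{|Y|<\theta\}$ and $s=\mathbb E_Q[\psi(Y);S]$. By (F4), $Q(S^c)\le b/\theta^2$.

**Case 1: $\eta\Delta\ge4b$.** Condition $Q$ on $Y<1$, which removes mass at most $b$. Then $Y$ has mean at least $-b$ and variance at most $2b$. So $Y+\eta\Delta$ has mean at least $3b$, and (7) exceeds $b$. Lemma 1 bounds the relative entropy.

**Case 2: $s\ge\eta b$.** Put $w=(1+4Y/\eta)\mathbf 1_S$, so that $0\le w\le1+\eta$ and $\chi\le Cb$. Let $m_1=\mathbb E_Q[Y;S]\ge\eta b/2$ and $m_2=\mathbb E_Q[Y^2;S]$. For $Y$ under $Q_w$, the quantity (7) is at least

$$\frac{(m_1+4m_2/\eta)^2}{(1+\eta)^2m_2}\ge\frac{16m_1}{\eta(1+\eta)^2}>b.$$

Apply Lemma 1 again.

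**Case 3: $\eta\Delta<4b$ and $s<\eta b$.** We move all the positive outliers into one narrow band. Since $\sigma\le\Delta/a$, we have $\mathbb E_FY^2\le Cb$. Fix $b_0=Cb$ such that $F(S^c)\le b_0$ and $F\{Y\ge t\}\le b_0/t^2$ for $t>0$. Let

$$y=\mathbb E_Q[\psi(Y);Y\ge\theta]\ge b-s,\qquad D_+=\int_{Y\ge\theta}\varphi(dQ/dF)\,dF.$$

Partition $\{Y\ge\theta\}$ into the bands $\{t_l\le Y<t_{l+1}\}$ with $l<0$, and the cell $\{Y\ge1\}$ with index $l=0$. There are at most $C$ cells, and we omit those that are $F$-null. Let $p_l$ and $q_l$ be their masses under $F$ and $Q$, and put $h_l=\log(b_0/p_l)\ge0$. Jensen's inequality, the bound $u\log u-u\ge-1$, and the concavity of $\psi$ give

$$\sum q_lh_l\le D_++Cb,\qquad y\le(1+\eta)\sum q_l\psi(t_l).$$

Choose $l$ minimizing $h_l/\psi(t_l)$, and put $g=(1+\eta)y/\psi(t_l)\le Cb$. Then

$$gh_l\le(1+\eta)^2(D_++Cb).$$

If $l<0$, let $E$ be that band and put $\lambda=1$. If $l=0$, let $E=\{t_j\le Y<t_{j+1}\}$ have the largest $F$-mass among $j\ge0$, and put $\lambda=1/t_j$. In the latter case,

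$$p_0\le F(E)^{1-\eta}\sum_{j\ge0}(b_0t_j^{-2})^\eta.$$

In both cases, therefore, $\log(b_0/F(E))\le(h_l+C)/(1-\eta)$.

Let $\nu=Q|_S+gF(\cdot\mid E)$. Its total mass $Z$ satisfies $|Z-1|\le Cb$, and

$$\int\varphi(d\nu/dF)\,dF\le\int_S\varphi(dQ/dF)\,dF+g\log\frac{b_0}{F(E)}+Cb\le(1+c\eta)D(Q)+Cb.$$

On $E$ we have $\psi_0(\lambda Y)\ge(1-\eta^2)\psi(t_l)$, and on $S$ we have $\psi_0(\lambda Y)\ge\lambda\psi(Y)$. Hence

$$\int\psi_0(\lambda Y)\,d\nu\ge\min(s,0)+y>(1-\eta)b.$$

By (4), $Q'=\nu/Z$ has both properties. □

To prove Theorem 3(c), assume that $I^+(x)<\infty$. Use Lemma 2 to find $Q$ with $\Psi(Q)>b=(1+5\eta)\beta$ and $D(Q)\le(1+c\eta)I^+(x)+Ca^2$. Apply Lemma 6, and then Lemma 5 with $g=\psi_0(\lambda(Y+\eta\Delta))$. By (7), the resulting law $Q'$ satisfies

$$\mu(Q')-a\sqrt{1+\eta}\,\sigma(Q')>x-\eta\Delta.$$

Accuracy alone now gives $\mathbb P_{Q'}\{T'\le x-\eta\Delta\}\le1/(1+\eta)$. The change of measure in Section A.4 completes the proof. □

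### A.7 Proof of Proposition 1

**Step 1.** Let $F$ have finite mean $\mu$, and fix $x=\mu+\Delta$ with $\Delta>0$. Put $Z=\max(Y,-M)\mathbf 1\{Y\le M\}$. The entropy inequality $\mathbb E_Qg\le D(Q)+\log\mathbb E_Fe^g$ and the bound $e^u\le1+u+u^2$ on $[-1,1]$ give

$$\mathbb E_QZ\le MD(Q)+\mathbb E_FZ+\mathbb E_FZ^2/M.$$

The sum of the last two terms tends to $-\Delta$ as $M\to\infty$. So for large $M$, $D(Q)\le\Delta/(2M)$ implies $\mathbb E_QZ\le0$. Since $\psi(\lambda Y)\le\mathbf 1\{Y>M\}+2\lambda Z$, such a $Q$ with $\Psi(Q)>\beta$ has $Q\{Y>M\}>\beta$. Therefore

$$I^+(x)\ge\min\left\{\frac{\Delta}{2M},\ \beta\log\frac{\beta}{F\{Y>M\}}-\beta\right\}.\tag{8}$$

Take $M=\gamma/\beta$ and use $MF\{Y>M\}\to0$. Letting $a\to0$ and then $\gamma\downarrow0$ shows that $I^+(x)/\beta\to\infty$. If the right tail has index $-\nu$, taking $M=\beta^{\gamma-1}$ instead gives

$$I^+(x)\ge(\nu-1-o(1))\,\beta\log(1/\beta).$$

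Apply these bounds and their mirror statements at $(\mu_1+\mu_i)/2$. Since $I_1^+$ and $I_i^-$ are monotone, this proves the first assertion and the lower bounds in the second.

**Step 2.** Fix any $x$ and $\gamma>0$. Put $g=(1+\gamma)\beta$, $t=A/\beta$ and

$$Q=(1-g)F(\cdot\mid|Y|\le t)+gF(\cdot\mid Y>t).$$

Then $\mathbb E_Q\psi(Y/t)\ge g-(3+o(1))\mathbb E_F|Y|/t$, which exceeds $\beta$ for a large constant $A$. Computing $D(Q)$ gives

$$I^+(x)\le(1+\gamma)(\nu-1+o(1))\,\beta\log(1/\beta).$$

If $x<\mu$, take instead $t=(\mu-x)/\beta$ and $Q=F(\cdot\mid|Y|\le t)$. Then $\mathbb E_Q\psi(Y/t)\sim2\beta$ and $D(Q)=o(\beta)$, so $I^+(x)=o(\beta)$.

In the definitions of $G_a$ and $\Gamma_a$, choose first $x>\mu_i$ and then $x<\mu_1$. Letting $\gamma\downarrow0$ gives the matching upper bounds. □

## B REFERENCES

Bahadur, R.R. 1960. On the asymptotic efficiency of tests and estimates. *Sankhyā* 22: 229-252.

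Blanchet, J., J. Liu, and B. Zwart. 2008. Large deviations perspective on ordinal optimization of heavy-tailed systems. *Proceedings of the 2008 Winter Simulation Conference*, 489-494.

Broadie, M., M. Han, and A. Zeevi. 2007. Implications of heavy tails on simulation-based ordinal optimization. *Proceedings of the 2007 Winter Simulation Conference*.

Catoni, O. 2012. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48: 1148-1185.

Csiszár, I. 1984. Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12: 768-793.

Dang, T., J.C.H. Lee, M. Song, and P. Valiant. 2023. Optimality in mean estimation: beyond worst-case, beyond sub-Gaussian, and beyond $1+\alpha$ moments. arXiv:2311.12784.

Devroye, L., M. Lerasle, G. Lugosi, and R.I. Oliveira. 2016. Sub-Gaussian mean estimators. *Ann. Statist.* 44: 2695-2725.

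Duchi, J., and H. Namkoong. 2019. Variance-based regularization with convex objectives. *Journal of Machine Learning Research* 20.

Efron, B., and C. Morris. 1971. Limiting the risk of Bayes and empirical Bayes estimators, part I: the Bayes case. *Journal of the American Statistical Association* 66: 807-815.

Glynn, P., and S. Juneja. 2004. A large deviations perspective on ordinal optimization. *Proceedings of the 2004 Winter Simulation Conference*, 577-585.

Glynn, P., and S. Juneja. 2018. Selecting the best system and multi-armed bandits. arXiv:1507.04564.

Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Kagrecha, A., J. Nair, and K. Jagannathan. 2022. Statistically robust, risk-averse best arm identification in multi-armed bandits. arXiv:2008.13629.

Kaufmann, E., O. Cappé, and A. Garivier. 2016. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

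Krokhmal, P. 2007. Higher moment coherent risk measures. *Quantitative Finance* 7: 373-387.

Lee, J.C.H., and P. Valiant. 2021. Optimal sub-Gaussian mean estimation in $\mathbb R$. *Proceedings of the 62nd IEEE Symposium on Foundations of Computer Science*.

Lugosi, G., and S. Mendelson. 2021. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.* 49: 393-410.

Shao, Q.-M. 1997. Self-normalized large deviations. *Ann. Probab.* 25: 285-328.

van Parys, B.P.G., and B. Zwart. 2025. Robust mean estimation for optimization: the impact of heavy tails. arXiv:2503.21421.

van Parys, B.P.G., and B. Zwart. 2026. Optimal estimators for heavy-tailed mean estimation via convex analysis. arXiv:2606.27899.

Zhitlukhin, M. 2019. Monotone Sharpe ratios and related measures of investment performance. *2017 MATRIX Annals*, Springer.
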